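# An Elementary Convergence Proof for the Dual Block-Coordinate Forward-Backward Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Abboud, Chouzenoux, Pesquet, Chenot and Laborelli introduced a dual block-coordinate algorithm for evaluating the proximity operator of a sum of composite convex functions in finite dimension. Their convergence theorem depends on the Kurdyka–Łojasiewicz theory of semi-algebraic functions. We replace this theory by one inequality on finite sequences of points, which has a short proof by induction on the dimension. For the same stepsizes, preconditioners and quasi-cyclic block selection, we show that the primal and dual iterates converge to solutions whenever the dual iterates are bounded. The semi-algebraicity and continuity assumptions of the original theorem are not needed, and boundedness follows from its qualification condition. Using two classical error bounds, we also recover the original rates: polynomial for semi-algebraic data, and linear for a strongly convex or piecewise quadratic dual objective.

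**Keywords** Proximity operator · Duality · Block-coordinate approach · Convergence of iterates · Finite length

## 1 Introduction

Many restoration methods in imaging require the proximity operator of a sum of convex functions composed with linear maps. This operator rarely has a closed form, and it is often computed by forward-backward iterations on a dual problem [13]. Abboud et al. [1] proposed to update one preconditioned block of dual variables at a time. Their main result [1, Proposition 1] states that the primal and the dual iterates converge to solutions. It has five hypotheses: a quasi-cyclic choice of blocks, boundedness of the dual iterates, a qualification condition, continuity of certain conjugates on their domains, and semi-algebraicity of the data.

The difficult part is the convergence of the dual sequence, because the dual problem may have many solutions. In [1], it is obtained from [12, Theorem 3.1], which follows the scheme of [2]: a decrease estimate and a subgradient estimate are combined with the nonsmooth Kurdyka–Łojasiewicz (KL) inequality [8]. For convex functions, a Hölderian error bound can be used instead [10]. This is the simplest earlier route known to us, but obtaining the bound still takes the Tarski–Seidenberg theorem and Łojasiewicz's inequality. Convexity alone does not supply a KL inequality [9]. For related Dykstra-type methods, results without semi-algebraicity concern the primal iterates [17] or the distance from the dual iterates to the solution set [22, Theorem 3.4].

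Another line of work bounds the length of a descent curve by studying the convex hull of its future. It starts with Manselli and Pucci [16] and includes the theory of self-contracted curves [14,15,21], which applies to proximal gradient sequences [7]. We borrow two ideas from it: separating a point from its successors, and discretizing the set of directions. These results do not directly cover block updates, which need not produce self-contracted sequences.

Our contribution is a geometric inequality (Lemma 1) that needs no self-contractedness and is, to our knowledge, new. It takes the place of all the semi-algebraic geometry and KL theory in the convergence proof. Together with the two usual estimates, which we prove in full, it yields [1, Proposition 1] from basic convex analysis, using only the first two of the five hypotheses.

Section 2 recalls the problem and the algorithm. Section 3 proves the inequality, and Sect. 4 deduces convergence. Section 5, which is not needed for the convergence theorem, recovers the rates of [1, Proposition 2]. Section 6 concludes.

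## 2 Problem Statement

### 2.1 Optimization Background

We write $\Gamma_0(\mathbb R^N)$ for the class of proper lower-semicontinuous convex functions on $\mathbb R^N$. For $\psi$ in this class, $\psi^*$ is its conjugate and $\partial\psi$ its subdifferential. Given a symmetric positive definite matrix $B$, we set $\|\cdot\|_B=\langle\cdot\mid B\,\cdot\rangle^{1/2}$. The minimizer of $\psi+\frac12\|\cdot-\xi\|_B^2$ is denoted by $\operatorname{prox}_{B,\psi}(\xi)$, and $B$ is omitted when it is the identity.

We use the following textbook facts [4]. The graph of $\partial\psi$ is closed, and

$$
p=\operatorname{prox}_{B,\psi}(\xi)\iff B(\xi-p)\in\partial\psi(p),
\qquad
y\in\partial\psi(p)\iff p\in\partial\psi^*(y).
\tag{1}
$$

For $f\in\Gamma_0(\mathbb R^N)$, the convex function $\varphi=(f+\frac12\|\cdot\|^2)^*$ is the Moreau envelope of $f^*$. Its gradient is the nonexpansive map $\operatorname{prox}_f$, so that

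$$
(\forall\,\xi,\zeta\in\mathbb R^N)\qquad
\varphi(\xi+\zeta)\le\varphi(\xi)+\langle\operatorname{prox}_f(\xi)\mid\zeta\rangle+\tfrac12\|\zeta\|^2 .
\tag{2}
$$

### 2.2 Minimization Problem

Fix $\tilde x\in\mathbb R^N$ and $f\in\Gamma_0(\mathbb R^N)$. For $j\in\{1,\dots,J\}$, let $h_j\in\Gamma_0(\mathbb R^{M_j})$ and $A_j\in\mathbb R^{M_j\times N}$. Put $M=\sum_jM_j$, let $A\in\mathbb R^{M\times N}$ have block rows $A_1,\dots,A_J$, and let $h(p)=\sum_jh_j(p^j)$. The primal and dual problems are

$$
\underset{x\in\mathbb R^N}{\text{minimize}}\quad f(x)+h(Ax)+\tfrac12\|x-\tilde x\|^2,
\tag{3}
$$

$$
\underset{y\in\mathbb R^M}{\text{minimize}}\quad \Phi(y)=\varphi(\tilde x-A^\top y)+\sum_{j=1}^Jh_j^*(y^j).
\tag{4}
$$

Problem (3) has at most one solution, by strong convexity. The qualification condition of [1], in which ri stands for the relative interior, is the following.

**Assumption 1** $\operatorname{ri}(A(\operatorname{dom}f))\cap\operatorname{ri}(\operatorname{dom}h)\ne\varnothing$.

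### 2.3 Dual Block Forward-Backward Algorithm

Throughout, $\varepsilon\in\,]0,1[$, the stepsizes $\gamma_n$ lie in $[\varepsilon,2-\varepsilon]$, and $B_1,\dots,B_J$ are symmetric positive definite matrices with $B_j\succeq A_jA_j^\top$. Starting from any $y_0\in\mathbb R^M$, iteration $n$ selects a block $j=j_n$ and computes

$$
\left\lfloor
\begin{aligned}
x_n&=\operatorname{prox}_f(\tilde x-A^\top y_n)\\
\tilde y_n^j&=y_n^j+\gamma_nB_j^{-1}A_jx_n\\
p_n&=\operatorname{prox}_{\gamma_nB_j^{-1},h_j}(\gamma_n^{-1}B_j\tilde y_n^j)\\
y_{n+1}^j&=\tilde y_n^j-\gamma_nB_j^{-1}p_n\\
y_{n+1}^i&=y_n^i\qquad(i\ne j).
\end{aligned}
\right.
\tag{5}
$$

This is Algorithm (34) of [1], with its auxiliary variable replaced by its value $-A^\top y_n$.

## 3 Proposed Geometric Inequality

This section is independent of the algorithm. It concerns points that are each separated from their successors by a hyperplane.

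**Definition 1** Let $Z\subset\mathbb R^M$ be nonempty. A *chain over $Z$* is a finite family $(z_i,u_i,g_i)_{1\le i\le r}$ of points $z_i\in\mathbb R^M$, *directions* $u_i\in\mathbb R^M$ and *gaps* $g_i\in\mathbb R$ such that

$$
\langle u_i\mid z_i-z\rangle\ge g_i\qquad\text{for every } z\in Z_i:=Z\cup\{z_{i+1},\dots,z_r\}.
\tag{6}
$$

Its *length* is $L=\sum_{i<r}\|z_{i+1}-z_i\|$, and its *radius* is $D=\max_i\operatorname{dist}(z_i,Z)$.

Deleting terms from a chain leaves a chain, and increases neither the length nor the radius.

**Lemma 1** *Let $U\subset\mathbb R^M$ be nonempty, compact and convex, and let $\delta>0$. There is a constant $C(U,\delta)\ge0$ such that every chain with directions in $U$ satisfies*

$$
\sum_{i=1}^rg_i\le\delta L+C(U,\delta)\,D.
\tag{7}
$$

If all the directions are equal, the inequalities (6) telescope. In general, we lay a fine grid over $U$ and merge consecutive terms for as long as the direction stays in one cell. The merged term is given the direction at which the cell is left. That direction lies on a wall of the grid, which has one dimension fewer.

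*Proof* We use induction on the dimension of $U$. If $U=\{u\}$, then for every $z\in Z$,

$$
\sum_{i=1}^rg_i\le\sum_{i<r}\langle u\mid z_i-z_{i+1}\rangle+\langle u\mid z_r-z\rangle=\langle u\mid z_1-z\rangle,
$$

so $C(U,\delta)=\|u\|$ works.

Now let $\dim U\ge1$ and $\eta=\delta/2$. Tile the affine hull of $U$ by a grid of closed cubes of diameter $\eta$, with a vertex in $U$. Let $U_1,\dots,U_P$ be the nonempty sections of $U$ by the hyperplanes of this grid. They are compact convex sets of smaller dimension than $U$.

Consider a chain with directions in $U$. By deleting the terms with negative gaps, we may assume that all $g_i\ge0$. Put $\ell_i=\|z_{i+1}-z_i\|$ for $i<r$, and $\ell_r=0$.

Split $\{1,\dots,r\}$ into consecutive *runs* $\{p,\dots,q\}$ as follows. Given the first index $p$ of a run, choose a cube $Q$ containing $u_p$, and take $q$ maximal with $u_p,\dots,u_q\in Q$. If $q=r$, set $v=u_r$. Otherwise, let

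$$
v=(1-\theta)u_q+\theta u_{q+1},\qquad\theta\in[0,1],
$$

be the last point of the segment from $u_q$ to $u_{q+1}$ that lies in $Q$. This point belongs to one of the sections $U_t$. In both cases, $\|v-u_i\|\le\eta$ for $p\le i\le q$.

Let $z\in Z_q$. We claim that

$$
\langle v\mid z_i-z_{i+1}\rangle\ge g_i-\eta\ell_i\quad(p\le i<q),
\qquad
\langle v\mid z_q-z\rangle\ge g_q-\eta\ell_q.
\tag{8}
$$

The first inequality follows from (6) and $\|v-u_i\|\le\eta$. The second is (6) itself if $q=r$. If $q<r$, it follows from the identity

$$
\begin{aligned}
\langle v\mid z_q-z\rangle={}&(1-\theta)\langle u_q\mid z_q-z\rangle+\theta\langle u_q\mid z_q-z_{q+1}\rangle\\
&+\theta\langle u_{q+1}\mid z_{q+1}-z\rangle+\langle v-u_q\mid z_q-z_{q+1}\rangle,
\end{aligned}
$$

whose four terms are at least $(1-\theta)g_q$, $\theta g_q$, $0$ and $-\eta\ell_q$, respectively.

Adding the inequalities (8) gives

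$$
\langle v\mid z_p-z\rangle\ge g:=\sum_{i=p}^q(g_i-\eta\ell_i)\qquad\text{for every }z\in Z_q.
$$

Hence the triples $(z_p,v,g)$, one for each run, form a chain over $Z$. Its length is at most $L$, its radius is at most $D$, and its gaps add up to $\sum_ig_i-\eta L$.

The last triple has gap at most $\rho D$, where $\rho=\max_{u\in U}\|u\|$. Sort the other triples into $P$ subchains, possibly empty, so that the $t$th has its directions in $U_t$. The induction hypothesis, applied to each subchain with $\eta/P$ in place of $\delta$, yields

$$
\sum_{i=1}^rg_i-\eta L\le\rho D+\sum_{t=1}^P\Big(\frac\eta P\,L+C(U_t,\eta/P)\,D\Big).
$$

This is (7) with $C(U,\delta)=\rho+\sum_tC(U_t,\eta/P)$. $\square$

## 4 Convergence Analysis

As in [1], the blocks are selected by a quasi-cyclic rule.

**Assumption 2** There is an integer $K\ge J$ such that any $K$ consecutive terms of $(j_n)_{n\in\mathbb N}$ include every element of $\{1,\dots,J\}$.

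We group the iterations into sweeps of $K$ steps, and denote the starting point and the length of sweep $k$ by

$$
z_k=y_{kK},\qquad s_k=\sum_{n=kK}^{(k+1)K-1}\|y_{n+1}-y_n\|.
$$

The next lemma contains the standard decrease and subgradient estimates (compare [2,12]).

**Lemma 2** *Under Assumption 2, there are constants $a,b>0$ such that, for every $k\ge1$,*

$$
\Phi(z_{k+1})+as_k^2\le\Phi(z_k)<+\infty,
\tag{9}
$$

*and there is a vector $w_k\in\partial\Phi(z_k)$ with*

$$
w_k+Ax_{kK}\in\partial h^*(z_k),\qquad\|w_k\|\le bs_{k-1}.
\tag{10}
$$

*Proof* Let $j=j_n$ and $e_n=y_{n+1}^j-y_n^j$. By (1) and (5), $y_{n+1}^j\in\partial h_j(p_n)$, and therefore

$$
p_n=A_jx_n-\gamma_n^{-1}B_je_n\in\partial h_j^*(y_{n+1}^j).
\tag{11}
$$

Thus $h_j^*(y_{n+1}^j)\le h_j^*(y_n^j)+\langle p_n\mid e_n\rangle$. Adding (2), with $\xi=\tilde x-A^\top y_n$ and $\zeta=-A_j^\top e_n$, we get

$$
\Phi(y_{n+1})\le\Phi(y_n)-\gamma_n^{-1}\|e_n\|_{B_j}^2+\tfrac12\|A_j^\top e_n\|^2
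\le\Phi(y_n)-\frac{\varepsilon\mu}4\|e_n\|^2,
$$

where $\mu>0$ is the least eigenvalue among $B_1,\dots,B_J$. Summing over a sweep and using the Cauchy–Schwarz inequality gives the first inequality in (9), with $a=\varepsilon\mu/(4K)$.

Next, for each block $j$, let $n$ be the last iteration of sweep $k-1$ with $j_n=j$, and set

$$
w_k^j=p_n-A_jx_{kK}=A_j(x_n-x_{kK})-\gamma_n^{-1}B_je_n.
$$

Since $y_{n+1}^j=z_k^j$, (11) gives the inclusion in (10). The smooth term of $\Phi$ has gradient $-Ax_{kK}$ at $z_k$, so $w_k\in\partial\Phi(z_k)$ and $\Phi(z_k)$ is finite. Finally, $\|e_n\|\le s_{k-1}$ and $\|x_n-x_{kK}\|\le\|A\|s_{k-1}$. The bound in (10) follows with $b=\sum_j(\|A_j\|\|A\|+\|B_j\|/\varepsilon)$. $\square$

These estimates turn the points $z_k$ into a chain, whose length is then controlled by Lemma 1.

**Lemma 3** *Under Assumption 2, there is a constant $c\ge 0$ with the following property. If $1\le k\le r$ and $Z$ is a nonempty set on which $\Phi\le\Phi(z_{r+1})$, then*

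$$
\sum_{i=k}^rs_i\le2s_{k-1}+c\max_{k\le i\le r}\operatorname{dist}(z_i,Z).
\tag{12}
$$

*Proof* For $k\le i\le r$ and $z\in Z\cup\{z_{i+1},\dots,z_r\}$, Lemma 2 gives

$$
\langle w_i\mid z_i-z\rangle\ge\Phi(z_i)-\Phi(z)\ge\Phi(z_i)-\Phi(z_{i+1})\ge as_i^2.
\tag{13}
$$

If $s_{i-1}>0$, set $u_i=w_i/(bs_{i-1})$. Then $\|u_i\|\le1$. Using $(s_i-s_{i-1})^2\ge0$, as is customary in KL arguments [2], we obtain

$$
\langle u_i\mid z_i-z\rangle\ge\frac ab\,\frac{s_i^2}{s_{i-1}}\ge\frac ab(2s_i-s_{i-1})=:g_i.
$$

If $s_{i-1}=0$, then $w_i=0$, so $s_i=0$ by (13). In that case $g_i=0$, and we take $u_i=0$.

Thus $(z_i,u_i,g_i)_{k\le i\le r}$ is a chain over $Z$ with directions in the closed unit ball $U$. Its length is at most $\Sigma=\sum_{i=k}^rs_i$. Lemma 1 with $\delta=a/(2b)$ gives

$$
\frac ab(\Sigma-s_{k-1})\le\sum_{i=k}^rg_i\le\frac a{2b}\Sigma+C(U,\delta)\max_{k\le i\le r}\operatorname{dist}(z_i,Z),
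$$

which is (12) with $c=2b\,C(U,\delta)/a$. $\square$

We can now prove the main result, which contains [1, Proposition 1].

**Proposition 1** *Let $(x_n)_{n\in\mathbb N}$ and $(y_n)_{n\in\mathbb N}$ be generated by (5) under Assumption 2, and suppose that $(y_n)_{n\in\mathbb N}$ is bounded. Then $\sum_n\|y_{n+1}-y_n\|<+\infty$, the sequence $(y_n)_{n\in\mathbb N}$ converges to a solution $\hat y$ of (4), and $(x_n)_{n\in\mathbb N}$ converges to the solution $\hat x$ of (3).*

*Proof* Apply (12) with $k=1$ and $Z=\{z_{r+1}\}$. The right-hand side is bounded independently of $r$, so $\sum_n\|y_{n+1}-y_n\|=\sum_ks_k<+\infty$. Hence $y_n$ tends to a limit $\hat y$, and $x_n$ tends to $\hat x=\operatorname{prox}_f(\tilde x-A^\top\hat y)$.

Letting $k\to+\infty$ in (10) gives $w_k\to0$ and $A\hat x\in\partial h^*(\hat y)$. Thus $0\in\partial\Phi(\hat y)$, and $\hat y$ solves (4). Moreover, by (1),

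$$
\hat y\in\partial h(A\hat x),\qquad\tilde x-\hat x-A^\top\hat y\in\partial f(\hat x).
$$

These inclusions show that $0$ is a subgradient at $\hat x$ of the objective of (3). $\square$

The boundedness hypothesis is in fact redundant in [1]. To see this, we use the known observation that a qualified dual objective is coercive modulo a subspace; see [3] and [22, Proposition 3.3].

**Corollary 1** *Under Assumptions 1 and 2, the sequence $(y_n)_{n\in\mathbb N}$ is bounded, and the conclusions of Proposition 1 hold.*

*Proof* Let $E=\operatorname{dom}h-A(\operatorname{dom}f)$ and $V=\operatorname{span}E$. The relative interior of a difference of convex sets is the difference of their relative interiors [19, Corollary 6.6.2]. So $0\in\operatorname{ri}E$, and every vector of $V$ is a positive multiple of a vector of $E$. By the definition of conjugates,

$$
\Phi(y)=\sup_{x\in\operatorname{dom}f,\ p\in\operatorname{dom}h}
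\Big(\langle p-Ax\mid y\rangle+\langle\tilde x\mid x\rangle-f(x)-\tfrac12\|x\|^2-h(p)\Big).
$$

This formula shows that $\Phi$ is invariant under translations by $V^\perp$. Since $\Phi(z_k)\le\Phi(z_1)$ for $k\ge1$, it also shows that $\sup_k\langle v\mid z_k\rangle<+\infty$ for every $v\in E$, hence for every $v\in V$. The orthogonal projections of the $z_k$ onto $V$ are therefore bounded. Now (12), with $k=1$ and $Z=z_{r+1}+V^\perp$, gives $\sum_ks_k<+\infty$. $\square$

**Remark 1**

1. Lemma 3 uses only (9), the bound $\|z_{k+1}-z_k\|\le s_k$, and the existence of $w_k\in\partial\Phi(z_k)$ with $\|w_k\|\le bs_{k-1}$. Hence, for any convex function in finite dimension, a bounded sequence satisfying the sufficient decrease and relative error conditions of [2] has finite length.
2. Exact block minimization of a smooth convex function can fail to converge [11]. There is no contradiction, because that method need not satisfy (9).
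3. The constant $c$ produced by the induction grows very quickly with $M$. It is not meant as a practical estimate.

## 5 Application to Convergence Rates

We now recover [1, Proposition 2]. A function is called *piecewise quadratic* if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most 2. Two classical error bounds are used, in this section only.

**(E1)** [6, Corollary 2.6.7] Let $F$ and $G$ be continuous semi-algebraic functions on a compact semi-algebraic set, with $G=0$ wherever $F=0$. Then $|G|^m\le\kappa|F|$ on this set, for some integer $m\ge1$ and some $\kappa>0$.

**(E2)** Let $\psi\in\Gamma_0(\mathbb R^M)$ be piecewise quadratic, with a nonempty set $S$ of minimizers. There is $\kappa>0$ such that $\operatorname{dist}(y,S)\le\kappa\|w\|$ whenever $w\in\partial\psi(y)$ and $\|w\|$ is small enough. Indeed, the graph of $\partial\psi$ is a finite union of polyhedra [20, Proposition 12.30], so its inverse is locally upper Lipschitzian at $0$ [18, Proposition 1].

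**Proposition 2** *Let the hypotheses of Proposition 1 hold. Then $\|x_n-\hat x\|\le\|A\|\,\|y_n-\hat y\|$ for every $n$, and the following statements are true.*

*(i) If $f,h_1,\dots,h_J$ are semi-algebraic, there are $\lambda,\alpha>0$ such that $\|y_n-\hat y\|\le\lambda n^{-\alpha}$ for every $n\ge1$.*

*(ii) There are $\lambda'>0$ and $\tau\in\,]0,1[$ such that $\|y_n-\hat y\|\le\lambda'\tau^n$ for every $n\ge1$ in each of these cases:*

1. *$\Phi$ is strongly convex;*
2. *$f$ has a Lipschitz gradient and $A$ is surjective;*
3. *each $h_j$ has a Lipschitz gradient;*
4. *$\Phi$ is piecewise quadratic;*
5. *$f$ is quadratic and each $h_j^*$ is piecewise quadratic.*

*Proof* The first assertion holds because $\operatorname{prox}_f$ is nonexpansive. Since $\|y_n-\hat y\|\le\sum_{i\ge k}s_i$ for $n\ge kK$, it suffices to estimate these tails for large $k$. Let $S$ be the set of minimizers of $\Phi$, and put $\Delta_k=\Phi(z_k)-\min\Phi$ and $d_k=\operatorname{dist}(z_k,S)$. For $k\ge2$, Lemma 2 gives

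$$
\Delta_k\le d_k\|w_k\|,\qquad
\|w_k\|^2\le b^2s_{k-1}^2\le\frac{b^2}a(\Delta_{k-1}-\Delta_k).
\tag{14}
$$

(i) As $(d_k)$ is bounded, (14) gives the familiar recursion $\Delta_k^2\le\beta(\Delta_{k-1}-\Delta_k)$ for some $\beta>0$ (compare [5]). As long as $\Delta_k>0$, it implies

$$
\frac1{\Delta_k}-\frac1{\Delta_{k-1}}\ge\frac1{\beta+\Delta_k}\ge\frac1{\beta+\Delta_1}.
$$

Hence $\Delta_k=O(1/k)$ and, by (14), $s_{k-1}=O(k^{-1/2})$.

By the Tarski–Seidenberg theorem [6], $\Phi$ and $\operatorname{dist}(\cdot,S)$ are semi-algebraic. Apply (E1) to $F(y,t)=t$ and $G(y,t)=\operatorname{dist}(y,S)$ on the compact set

$$
\big\{(y,t):\ \|y\|\le\sup\nolimits_k\|z_k\|,\ \ \Phi(y)-\min\Phi\le t\le\Delta_1\big\}.
$$

This yields $d_k^m\le\kappa\Delta_k=O(1/k)$. Taking $Z=S$ and letting $r\to+\infty$ in (12), we obtain $\sum_{i\ge k}s_i=O(k^{-\alpha})$ with $\alpha=\min\{1/2,1/m\}$.

(ii) The conjugate of a convex function with a Lipschitz gradient is strongly convex [4]. Case 3 thus reduces to case 1, and so does case 2, where $A^\top$ is injective. Case 5 reduces to case 4, because $\varphi$ is then quadratic.

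In cases 1 and 4, there is $\kappa>0$ such that $d_k\le\kappa\|w_k\|$ for large $k$. This follows from the strong monotonicity of $\partial\Phi$ in case 1, and from (E2) and $w_k\to0$ in case 4. By (14),

$$
\Delta_k\le\frac{\kappa b^2}a(\Delta_{k-1}-\Delta_k)
$$

for large $k$. So $\Delta_k$ decays geometrically, and the same is true of $s_k\le\sqrt{\Delta_k/a}$ and of $\sum_{i\ge k}s_i$. $\square$

## 6 Conclusion

The convergence of the dual block-coordinate forward-backward algorithm follows from two standard descent estimates and one elementary inequality on separating hyperplanes. With a quasi-cyclic rule, it holds for arbitrary proper lower-semicontinuous convex data in finite dimension, provided that the dual iterates are bounded or the qualification condition is met. Semi-algebraicity enters our analysis only to obtain a polynomial rate. It would be useful to know how the best constant in Lemma 1 depends on the dimension.

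## References

1. Abboud, F., Chouzenoux, E., Pesquet, J.-C., Chenot, J.-H., Laborelli, L.: Dual block-coordinate forward-backward algorithm with application to deconvolution and deinterlacing of video sequences. *J. Math. Imaging Vis.* **59**, 415–431 (2017)
2. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods. *Math. Program.* **137**, 91–129 (2013)
3. Auslender, A., Cominetti, R., Crouzeix, J.-P.: Convex functions with unbounded level sets and applications to duality theory. *SIAM J. Optim.* **3**, 669–687 (1993)
4. Bauschke, H.H., Combettes, P.L.: *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, New York (2011)
5. Beck, A., Tetruashvili, L.: On the convergence of block coordinate descent type methods. *SIAM J. Optim.* **23**, 2037–2060 (2013)
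6. Bochnak, J., Coste, M., Roy, M.-F.: *Real Algebraic Geometry*. Springer, Berlin (1998)
7. Böhm, A., Daniilidis, A.: Ubiquitous algorithms in convex optimization generate self-contracted sequences. *J. Convex Anal.* **29**, 119–128 (2022)
8. Bolte, J., Daniilidis, A., Lewis, A.: The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.* **17**, 1205–1223 (2007)
9. Bolte, J., Daniilidis, A., Ley, O., Mazet, L.: Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Am. Math. Soc.* **362**, 3319–3363 (2010)
10. Bolte, J., Nguyen, T.P., Peypouquet, J., Suter, B.W.: From error bounds to the complexity of first-order descent methods for convex functions. *Math. Program.* **165**, 471–507 (2017)
11. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. *Math. Program.* **195**, 553–603 (2022)
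12. Chouzenoux, E., Pesquet, J.-C., Repetti, A.: A block coordinate variable metric forward-backward algorithm. *J. Global Optim.* **66**, 457–485 (2016)
13. Combettes, P.L., Dũng, D., Vũ, B.C.: Dualization of signal recovery problems. *Set-Valued Var. Anal.* **18**, 373–404 (2010)
14. Daniilidis, A., David, G., Durand-Cartagena, E., Lemenant, A.: Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.* **25**, 1211–1239 (2015)
15. Daniilidis, A., Deville, R., Durand-Cartagena, E.: Metric and geometric relaxations of self-contracted curves. arXiv:1802.09637 (2018)
16. Manselli, P., Pucci, C.: Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* **38**, 211–227 (1991)
17. Pang, C.H.J.: Dykstra splitting and an approximate proximal point algorithm for minimizing the sum of convex functions. arXiv:1709.09499 (2017)
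18. Robinson, S.M.: Some continuity properties of polyhedral multifunctions. *Math. Program. Study* **14**, 206–214 (1981)
19. Rockafellar, R.T.: *Convex Analysis*. Princeton University Press, Princeton (1970)
20. Rockafellar, R.T., Wets, R.J.-B.: *Variational Analysis*. Springer, Berlin (1998)
21. Stepanov, E., Teplitskaya, Y.: Self-contracted curves have finite length. arXiv:1707.04922 (2017)
22. Wang, X., Pong, T.K.: Convergence rate analysis of a Dykstra-type projection algorithm. arXiv:2301.03026 (2023)
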